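\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hP}{\widehat{P}}

\title{Causal Discovery in Nonlinear Point Process Networks with Arbitrary
Hidden Nodes: Identifiability and Optimal Recording Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recordings of spiking networks miss most of the nodes, and existing remedies
restrict either the confounding or the form of the interactions. We show that
such restrictions are unnecessary when firing rates are bounded above and below
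and the total input to each node is bounded. We consider nonlinear Hawkes
networks with unknown links, signed transfer functions of unknown shape, and any
number of hidden nodes with arbitrary dynamics. Under mild regularity, the law of
the observed spikes determines every transfer function between observed nodes, up
to the unit of each node's potential. For nodes with a refractory effect we also
determine the cost of discovery. Recovering all edges of strength $\beta$ among
$p$ observed nodes takes recording time
$\exp\{\Theta(\beta^{-1}\log\beta^{-1})\}\log p$, and the minimax error for the
transfer functions is of order $\log\log(T/\log p)/\log(T/\log p)$. The lower
bound needs only $O(\beta^{-2})$ hidden nodes. When the transfer functions start
with a jump, the recording time becomes polynomial in $1/\beta$ for probit links
and nearly polynomial for logistic links.
\end{abstract}

\section{Introduction}\label{sec:intro}

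A recorded neuron may tend to fire after another one for three reasons. There may
be a synapse between them, they may share an unrecorded input, or unrecorded
neurons may relay a signal from one to the other. Experiments reach only a small
part of a circuit, so these explanations must be separated before an estimated
network can be read causally. Approximate analyses show that hidden neurons can
change both the shape and the sign of a fitted interaction \citep{Brinkman2018},
and suggest ways of correcting for them when coupling is weak \citep{Nykamp2007}.

The usual model for such data is the Hawkes process \citep{Hawkes1971}, with a
nonlinear link to accommodate inhibition and saturation \citep{Bremaud1996}. When
all nodes are observed, its parameters are identifiable under mild conditions
\citep{Sulem2024}, and a sparse, weakly coupled linear network can be recovered
in time logarithmic in its size \citep{Linker2026}.

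\citet{WangShojaie2021} asked what can be recovered when an unknown, possibly
very large, number of nodes is hidden. They assume a linear model with known
kernels, intensities bounded above and below, and bounded flow into and out of
each node. Their estimator adapts the spectral deconfounding of
\citet{Cevid2020}. It is consistent if the confounding bias tends to zero as the
recording lengthens, which leaves out a fixed network with nonzero bias. They
name unknown kernels and nonlinear links as open directions.

Other work replaces small confounding by structure. For linear networks,
\citet{Jin2025} use rank and path conditions on the hidden nodes.
\citet{Jung2026} show that second-order statistics cannot separate excitation
from a common signal, and obtain generic local identification from third
cumulants in dimensions two and three. \citet{Mossel2026} recover the undirected
graph of a sparse, linear, excitatory network from any subset of its nodes,
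provided the kernels start with a jump. \citet{DeSantis2022,DeSantis2026} detect
signed edges from pairs of spike trains, for neurons that have bounded in-degree,
forget all input when they fire, and interact through kernels with a prescribed
onset. None of these results identifies transfer functions of general shape under
general confounding.

In this paper, we show that bounds on the intensities and on the in-flow, of the
kind assumed by \citet{WangShojaie2021}, already suffice to remove the effect of
hidden nodes. A node whose rate is bounded below occasionally emits a burst of
$m$ spikes. The direct effect of the burst is proportional to $m$. Every indirect
effect passes through a node whose rate is bounded above, and so does not grow
with $m$. This gives nonparametric identification (Theorem~\ref{thm:id}) and an
estimator whose error does not depend on the hidden network
(Theorem~\ref{thm:upper}). Long bursts are rare, so the estimator is slow. We
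prove that no method has a better rate, because a small hidden population can
conceal an edge almost perfectly until such a burst occurs
(Theorem~\ref{thm:lower}). Finally, we show that the exponential cost disappears
for kernels that start with a jump, such as the kernel $e^{-t}$ used by Wang and
Shojaie (Theorem~\ref{thm:jump}).

\section{Nonlinear Hawkes Processes with Unobserved Components}\label{sec:model}

\subsection{The Nonlinear Hawkes Process}
Let $\Pi_1,\dots,\Pi_{p+q}$ be independent Poisson measures of unit intensity on
$\mathbb{R}\times(0,\lmax]$. They are adapted to a filtration $(\mathcal F_t)$,
and their points after time $t$ are jointly independent of $\mathcal F_t$. We call
the second coordinate of a point its \textit{mark}. Node $k$ has a predictable
intensity $\lambda_k(t)\in[0,\lmax]$, and spikes at $t$ if $\Pi_k$ has a point at
time $t$ with mark at most $\lambda_k(t)$. Its spikes form the counting measure
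$N_k$. Any counting processes with intensities at most $\lmax$ and no
simultaneous spikes can be represented in this way on an enlarged space
\citep{Bremaud1996}.

Node $i$ is a \textit{nonlinear Hawkes node} if, for $t>0$,
\begin{equation}\label{eq:model}
\lambda_i(t)=\phi_i\{V_i(t)\},\qquad
V_i(t)=\mu_i(t)+\sum_{k=1}^{p+q}\int_{(-\infty,t)}\omega_{ik}(t-u)\,dN_k(u).
\end{equation}
Here $V_i$ is the \textit{potential}, $\phi_i$ is the \textit{link}, and $\mu_i$
is an adapted baseline. The \textit{transfer function}
$\omega_{ik}:[0,\infty)\to\mathbb R$ is the direct effect of a spike of $k$ on
the potential of $i$. A nonlinear link is the natural way to keep intensities
bounded above and below, since under such bounds any number of spikes can fall in
a short interval.

\subsection{The Confounded Process}
We observe $N_1,\dots,N_p$ on $(0,T]$, where $p\ge2$, and assume
\eqref{eq:model} only for these nodes. The number $q$ of hidden nodes is finite
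but unknown. Their intensities are \textit{arbitrary} predictable processes with
values in $[0,\lmax]$. Hidden nodes may therefore drive the observed nodes, react
to them, have unlimited memory and change over time. All intensities at times
$t\le0$ are also arbitrary in $[0,\lmax]$, which covers both an empty past and a
stationary one.

The targets are the functions $\omega_{ij}$, $1\le i,j\le p$, and the edge set
\[
S=\{(i,j): 1\le i,j\le p,\ i\ne j,\ \omega_{ij}\not\equiv0\}.
\]
The links and baselines are unknown. We assume neither sparsity nor stationarity.

\section{Estimating Causal Effects from Bursts}\label{sec:est}

\subsection{Titrating a burst against the refractory effect}\label{sec:titr}
A burst of $m$ spikes of $j$ adds about $m\omega_{ij}(\tau)$ to the potential of
$i$ at lag $\tau$. Two obstacles stand in the way of reading off this quantity.
First, a burst may be a sign of unusual hidden activity. We show that it carries
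only a bounded amount of such information if each spike of $j$ lowers the
potential of $j$ itself. Second, the link of $i$ is unknown. We therefore use the
spikes of $i$ as a calibrated dose, choosing units so that each of them lowers
$V_i$ by one. Using extreme observations to escape selection is known as
identification at infinity \citep{Chamberlain1986}. Refractoriness has been used,
in a different way, as an instrument in stimulation experiments
\citep{Lepperod2023}.

Fix an integer $m$, and let $L$ be the integer bound in
Assumption~\ref{as:flow} below. Divide the recording into
$n=\lfloor T/m^2\rfloor$ \textit{epochs} $((r-1)m^2,rm^2]$. Put $h=1/(4Lm)$ and
$\mathcal T=\{h,2h,\dots\}\cap(0,\log m]$. For observed nodes $i,j$, a lag
$\tau\in\mathcal T$ and integers $a,b\ge0$, define, with $s=rm^2-h$,
\[
B_r=\{N_j(s-\tau-h,s-\tau]=a,\ N_i(s-h,s]=b\},\qquad R_r=\{N_i(s,s+h]\ge1\},
\]
and let $\hP(a,b)=\sum_r\one_{B_r\cap R_r}/\sum_r\one_{B_r}$, where $0/0=0$. This
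is the frequency with which $i$ responds to the dose $a\omega_{ij}(\tau)-b$.

For a constant integer $k_0$, we estimate the sign of $\omega_{ij}(\tau)$ by
\begin{equation}\label{eq:sign}
\widehat s_{ij}(\tau)=\one\{\hP(m,k_0)>\hP(0,0)\}-\one\{\hP(m,0)<\hP(0,k_0)\}.
\end{equation}
The estimated edge set $\widehat S$ consists of the pairs $i\neq j$ with
$\widehat s_{ij}(\tau)\ne0$ for some $\tau\in\mathcal T$. To estimate the value,
we count how many spikes of $i$ the burst is worth:
\begin{equation}\label{eq:titr}
\widehat b=\min\{0\le b\le 4Lm:\hP(0,b)\le\hP(m,2Lm)\},\qquad
\widehat\omega_{ij}(\tau)=\frac{2Lm-\widehat b}{m},
\end{equation}
with $\widehat b=4Lm$ if the set is empty. We use this value on $[\tau-h,\tau)$
and set $\widehat\omega_{ij}=0$ at all remaining lags. Both estimators use only
the spikes of $i$ and $j$.

\subsection{A faster approach for abrupt kernels}\label{sec:order}
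Let $\beta_{ij}=\omega_{ij}(0)$. If $\beta_{ij}>0$, close pairs of spikes tend to
occur in the order $j,i$. Counts of ordered pairs were used by
\citet{Mossel2026}. They mix the effect of $j$ on $i$ with that of $i$ on $j$. We
remove the second effect by counting only just after a burst of $j$, when the
rate of $j$ is at its floor and no longer responds to input.

Use the same epochs, now with $h=1/m$ and $s=rm^2-h$. Split $(s,s+h]$ into $J$
bins $(t,t+\varepsilon]$, where $\varepsilon=h/J$. For $i\ne j$, let
\[
B^t=\{N_j(s-h,s]=m,\ N_j(s,t]=0\}.
\]
Put $X_t=1$ if the spikes of $i$ and $j$ in the bin are exactly one of $j$
followed by one of $i$. Put $X_t=-1$ for the reverse order, and $X_t=0$
otherwise. Let $O_r=\sum_t\one_{B^t}X_t$ and $W_r=\one_{B^s}$. At most one term of
$O_r$ is nonzero. The \textit{order test} with threshold $\vartheta$ reports the
sign of $\sum_rO_r$ if
\begin{equation}\label{eq:order}
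\Big|\sum_rO_r\Big|>\vartheta\varepsilon h\sum_rW_r,
\end{equation}
and reports zero otherwise.

\section{Theoretical Properties}\label{sec:theory}

The following assumptions concern the observed nodes $1\le i\le p$. They involve
an integer $L\ge5$ and a positive nonincreasing function $\gamma$. Unless stated
otherwise, constants depend only on $(\lmin,\lmax,L,\gamma)$, and never on $p$,
$q$ or the hidden dynamics. All proofs are in Appendix~\ref{sec:proofs}.

\begin{Assumption}\label{as:rate}
The link is continuously differentiable, with $0<\lmin\le\phi_i(v)\le\lmax$ and
$\gamma(|v|)\le\phi_i'(v)\le L$ for all $v$.
\end{Assumption}

\begin{Assumption}\label{as:flow}
The baseline $\mu_i$ is $L$-Lipschitz and $|\mu_i|\le L$. Each $\omega_{ik}$ is
absolutely continuous, and there are numbers $\Omega_{ik}$ with
\[
|\omega_{ik}(t)|\vee|\omega_{ik}'(t)|\le\Omega_{ik}e^{-t}\quad\text{a.e.},
\qquad \sum_{k=1}^{p+q}\Omega_{ik}\le L .
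\]
\end{Assumption}

These are the counterparts of the intensity and in-flow bounds in
\citet[Assumptions~2 and~4]{WangShojaie2021}. The bound $L$ need not be small, so
hidden input may be much stronger than the edges of interest. Transfer functions
may be smooth, delayed or of changing sign.

\begin{Assumption}\label{as:refr}
$\omega_{ii}(0)=-1$.
\end{Assumption}

This describes a relative refractory period. Since the link is unknown, $V_i$ can
be rescaled by any positive factor. The content of the assumption is thus
$\omega_{ii}(0)<0$, and the value $-1$ fixes the unit in which the other bounds
are expressed.

\begin{Assumption}\label{as:reg}
The function $\log\phi_i'$ is $L$-Lipschitz.
\end{Assumption}

Assumption~\ref{as:reg} is used for the values of the transfer functions, but not
for their signs. It holds for the logistic link
\begin{equation}\label{eq:logistic}
\phi(v)=\lmin+\frac{\lmax-\lmin}{1+e^{-v}}.
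\end{equation}
In Theorem~\ref{thm:lower} and its corollaries, we take $L$ and $\gamma$ such
that this link satisfies Assumption~\ref{as:rate}.

Our first result does not require refractoriness.

\begin{Theorem}\label{thm:id}
Consider two networks that satisfy Assumptions~\ref{as:rate}, \ref{as:flow}
and~\ref{as:reg}, with possibly different links, baselines and hidden nodes.
Suppose that $(N_1,\dots,N_p)$ has the same law on $(0,\infty)$ in both, and fix
$i\le p$.
\begin{enumerate}
\item[(a)] If $\phi_i=\widetilde\phi_i$, then
$\omega_{ij}=\widetilde\omega_{ij}$ for all $j\le p$.
\item[(b)] If neither $(\omega_{ij})_{j\le p}$ nor
$(\widetilde\omega_{ij})_{j\le p}$ vanishes identically, there is $c_i>0$ with
$\widetilde\omega_{ij}=c_i\omega_{ij}$ for all $j\le p$.
\end{enumerate}
In particular, under Assumptions~\ref{as:rate}--\ref{as:reg}, the observed law
determines all transfer functions between observed nodes.
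\end{Theorem}

Theorem~\ref{thm:id} separates a direct edge from hidden relays as well as from
hidden common causes. It needs no faithfulness or genericity condition. The next
result makes it uniform over the model class.

\begin{Theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:rate}--\ref{as:refr} hold. There are constants
$k_0,m_0,C_1,C_2$ such that, if $m\ge m_0$ and $T\ge m^{C_1m}\log p$, the
following hold with probability at least $1-p^{-m}$.
\begin{enumerate}
\item[(a)] For all $i,j\le p$ and $\tau\in\mathcal T$: if
$\widehat s_{ij}(\tau)\ne0$, then $\widehat s_{ij}(\tau)\,\omega_{ij}(\tau)>1/m$;
and if $|\omega_{ij}(\tau)|\ge C_2/m$, then $\widehat s_{ij}(\tau)\neq0$.
\item[(b)] If Assumption~\ref{as:reg} also holds, then
$\max_{i,j\le p}\|\widehat\omega_{ij}-\omega_{ij}\|_\infty\le C_2/m$.
\end{enumerate}
\end{Theorem}

Unlike the bound of \citet[Theorem~1]{WangShojaie2021}, this bound has no
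confounding term. For a fixed accuracy, $p$ may also be exponentially large in
$T$. The dependence on the accuracy is severe, and we show next that it cannot be
avoided. Write $\KL$ for the Kullback--Leibler divergence.

\begin{Theorem}\label{thm:lower}
There are constants $c,C,\beta_0>0$ with the following property. For all $p\ge2$,
$\beta\le\beta_0$ and integers $d\ge2$, there are networks $M_0,M_2,\dots,M_p$
that satisfy Assumptions~\ref{as:rate}--\ref{as:reg}, have the link
\eqref{eq:logistic} at every observed node, and have at most $Cd^2$ hidden nodes,
such that:
\begin{enumerate}
\item[(a)] in $M_0$, the observed nodes are independent and $S=\emptyset$;
\item[(b)] in $M_j$, $S=\{(1,j)\}$ and $\omega_{1j}(t)=2e\beta\,te^{-2t}$, so
that $\|\omega_{1j}\|_\infty=\beta$;
\item[(c)] the laws $P_0,P_2,\dots,P_p$ of the observed spikes on $(0,T]$ satisfy
\begin{equation}\label{eq:kl}
\KL(P_j,P_0)\le CT\big(d^{-d}+\beta^{c/\beta}\big)\qquad\text{for all }T>0 .
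\end{equation}
\end{enumerate}
\end{Theorem}

The networks are described in Appendix~\ref{sec:mask}. Their hidden nodes are
ordinary Hawkes nodes with a clipped linear link, their baselines are constant,
and their only cycles are self-loops. The difficulty therefore remains when the
links and the shape of the kernel are known.

To state the consequence for edge selection, we add a $\beta$-min condition.

\begin{Assumption}\label{as:min}
$\|\omega_{ij}\|_\infty\ge\beta$ for all $(i,j)\in S$.
\end{Assumption}

Let $T^*(\beta,p)$ be the infimum of the times $T$ for which some estimator
equals $S$ with probability at least $3/4$ in every network satisfying
Assumptions~\ref{as:rate}--\ref{as:refr} and~\ref{as:min}.

\begin{Corollary}\label{cor:main}
There are constants $c,C,\beta_0>0$ such that, for all $p\ge2$ and
$\beta\le\beta_0$,
\[
\exp\Big(\frac c\beta\log\frac1\beta\Big)\log p\ \le\ T^*(\beta,p)\ \le\
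\exp\Big(\frac C\beta\log\frac1\beta\Big)\log p .
\]
The lower bound already holds for $q\le C\beta^{-2}$. Moreover, if
$T_p=T/\log p\ge C$, then
\[
c\,\frac{\log\log T_p}{\log T_p}\ \le\
\inf_{\widehat\omega}\sup\ \E\max_{i,j\le p}
\|\widehat\omega_{ij}-\omega_{ij}\|_\infty\ \le\ C\,\frac{\log\log T_p}{\log T_p},
\]
where the supremum is over networks satisfying
Assumptions~\ref{as:rate}--\ref{as:reg}. The estimators of
Section~\ref{sec:titr} attain both upper bounds.
\end{Corollary}

The same networks show why the observed rates must be bounded below.

\begin{Corollary}\label{cor:floor}
If observed nodes may also have a link that vanishes on $(-\infty,-1]$, then
$T^*(\beta,p)=\infty$ for all $p\ge2$ and $\beta\le\beta_0$.
\end{Corollary}

The concealed kernel in Theorem~\ref{thm:lower} rises continuously from zero,
which gives the hidden nodes time to react. Our last result treats kernels that
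start with a jump. These include $\omega_{ij}=\beta_{ij}\kappa_j$ with
$\kappa_j(0)=1$, where the $\kappa_j$ need not be known. Let $w>0$ be a number and
$\psi$ a nonincreasing function such that
\[
\omega_{ik}(t)\le w,\qquad \phi_i(-x)-\phi_i(-\infty)\le\psi(x)
\qquad(i\le p,\ k\le p+q,\ t,x\ge0).
\]
Thus $w$ bounds the strongest single excitatory connection, in units of the
refractory effect. Constants may now also depend on $w$, $\psi$ and the number
$\eta$ below.

\begin{Theorem}\label{thm:jump}
Suppose Assumptions~\ref{as:rate}--\ref{as:refr} hold, and each
$\beta_{ij}=\omega_{ij}(0)$, $i\neq j\le p$, is zero or at least $\beta$ in absolute
value. For all sufficiently small $\beta$, a combination of \eqref{eq:sign} and
\eqref{eq:order} returns $\operatorname{sign}(\beta_{ij})\in\{-1,0,1\}$ for all
these pairs, with probability at least $1-p^{-2}$, in each of the following
cases.
\begin{enumerate}
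\item[(a)] $\log\psi(x)/(x\log x)\to-\infty$, as for probit links, and
$T\ge\beta^{-3-2w-\eta}\log p$ for a fixed $\eta>0$.
\item[(b)] $\psi(x)=Le^{-x/L}$, as for logistic links, and
$T\ge\beta^{-C\log\log(1/\beta)}\log p$.
\end{enumerate}
Every method with this guarantee needs $T\ge c\beta^{-3}\log p$, even if $q=0$.
\end{Theorem}

In case (a), arbitrary hidden nodes thus cost at most a factor
$\beta^{-2w-\eta}$. This exponent is small when the input is spread over many
weak connections, as in the dense regime that motivated \citet{WangShojaie2021}.

\section{Discussion}\label{sec:disc}

With bounded rates and bounded in-flow, the direct interactions among recorded
nodes are identifiable whatever the hidden network does, and the number of
recorded nodes enters the recording time only through its logarithm. The main
expense comes from weak edges with a gradual onset. For these,
Corollary~\ref{cor:main} shows that any method with a polynomial rate must rely on
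assumptions beyond ours, such as small confounding or an abrupt onset.

These results describe what is possible in principle. We have not optimized
constants or evaluated the procedures on data, and we do not expect
\eqref{eq:titr} to be usable for weak edges at realistic recording lengths. The
positive floor on the rates is a substantive assumption. It excludes an absolute
refractory period, and Corollary~\ref{cor:floor} shows that it cannot simply be
dropped. Unbounded links are also not covered.

Three questions remain. The first is the optimal rate without
Assumption~\ref{as:refr}, where Theorem~\ref{thm:id} gives only identification.
The second is the exact exponent in Theorem~\ref{thm:jump}(a). The third is the
effect of also bounding the flow out of each node. In $M_j$ this flow is
$O(1+d^2\beta)$, so the choice $d=\lceil\beta^{-1/2}\rceil$ shows that time
$\beta^{-c/\sqrt\beta}\log p$ is still necessary. We do not know whether it is
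sufficient.

\appendix

\section{Additional Details on the Masking Networks}\label{sec:mask}

A hidden population can cancel the mean effect of an edge, but in doing so it
changes the fluctuations of its own output. We choose the weights so that the
first $d$ cumulants of the total input are unchanged. This is moment matching in
the spirit of \citet{Lepski1999}. The constraint is that the in-flow must stay
bounded as $d$ grows. We meet it with a smoothed form of M.~Riesz's classical
interpolation formula for the derivative of a trigonometric polynomial.

\begin{Lemma}\label{lem:riesz}
There is an absolute constant $A\ge1$ such that, for every $d\ge2$, there are
$q\le Ad^2$ and numbers $c_k\in[-1,1]$, $\delta_k\in[-1/d,1/d]$, $1\le k\le q$,
with $\sum_k|\delta_k|\le1$ and
\begin{equation}\label{eq:riesz}
A\sum_{k=1}^qc_k\,P(\delta_k)=P'(0)
\qquad\text{for every polynomial $P$ of degree at most $d$.}
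\end{equation}
\end{Lemma}

\begin{proof}
Fix a smooth, odd, $2\pi$-periodic function $\chi(u)=\sum_{l\ge1}\chi_l\sin lu$
with $\chi(u)=u$ on $[-\pi/2,\pi/2]$. Then $\sum_ll|\chi_l|<\infty$. For
$f(u)=e^{\mathrm i\nu u}$ with $|\nu|\le d$,
\[
\frac d\pi\sum_{l\ge1}\chi_l\Big\{f\Big(\frac{\pi l}{2d}\Big)
-f\Big(-\frac{\pi l}{2d}\Big)\Big\}
=\frac{2\mathrm id}{\pi}\,\chi\Big(\frac{\pi\nu}{2d}\Big)=f'(0).
\]
By linearity, the two ends are also equal for $f(u)=P(d^{-1}\sin u)$. Hence
\[
P'(0)=\frac{d^2}{\pi}\sum_{l\ge1}\chi_l\{P(y_l)-P(-y_l)\},\qquad
y_l=\frac1d\sin\frac{\pi l}{2d}.
\]
The points $\pm y_l$ take at most $2d+1$ values, and $|y_l|\le\pi l/(2d^2)$.
Collecting equal points gives $P'(0)=\sum_yb_yP(y)$, with $\sum_y|b_y|\le Cd^2$
and $\sum_y|b_yy|\le C$. Repeat each $y$ exactly $\lceil|b_y|\rceil$ times and
share $b_y$ equally among its copies. We obtain $P'(0)=\sum_kc_kP(x_k)$ with
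$|c_k|\le1$, at most $Cd^2+2d+1$ terms, and $\sum_k|x_k|\le C+3$. Take $A=C+3$,
put $\delta_k=x_k/A$, and apply the identity to $P(\cdot/A)$.
\end{proof}

Let $\kappa(t)=e^{-2t}$ for $t\ge0$ and $\kappa(t)=0$ for $t<0$. Put
$\beta_*=2e\beta$, $\bar\lambda=(\lmax+\lmin)/2$ and $H=(\lmax-\lmin)/2$. Write
$[v]_H$ for $v$ clipped to $[-H,H]$. All the networks start with an empty past and
have zero baselines. Each observed node has the link \eqref{eq:logistic} and
$\omega_{ii}=-\kappa$. The $k$th hidden node has the link $\bar\lambda+[v]_H$ and
acts on node $1$ through $\delta_k\kappa$. This defines $M_0$, in which the hidden
nodes are Poisson processes.

In $M_j$, node $j$ also acts on node $1$ through
$\beta_*(\kappa*\kappa)(t)=\beta_*te^{-2t}$, and on the $k$th hidden node through
$-Ac_k\beta_*\kappa$. Assumption~\ref{as:flow} holds when $\beta_*\le1$, because
we may take $\sum_k\Omega_{1k}\le2+2+\beta_*\le L$.

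\section{Proof of Main Results}\label{sec:proofs}

We begin with three lemmas. The constants $c,C$ may change from line to line.

Let $\bar\Pi_k$ be the set of times of the points of $\Pi_k$. It is a Poisson
process of rate $\lmax$ that contains $N_k$. For $i\le p$, put
\[
Z_i(t)=\sum_{k=1}^{p+q}\Omega_{ik}\int_{(-\infty,t]}e^{-(t-u)}\,\bar\Pi_k(du).
\]
This bounds the input to node $i$, whatever the other nodes do. Call epoch $r$
\textit{calm for $i$} if $Z_i((r-1)m^2)\le e^{m^2/2}$. Write $\Pp_r$ and $\E_r$
for conditioning on $\mathcal F_{(r-1)m^2}$.

\begin{Lemma}\label{lem:shot}
Let $\theta>0$ and suppose Assumption~\ref{as:flow} holds.
\begin{enumerate}
\item[(a)] If $0\le f_k\le w$ and $\sum_k\int f_k\le F$, then
$\E\exp\{\theta\sum_k\int f_k\,d\bar\Pi_k\}\le\exp(\lmax F\theta e^{\theta w})$.
\item[(b)] $\E e^{\theta Z_i(t)}\le C_\theta$. Also
$\E_re^{\theta Z_i(t)}\le C_\theta$ if epoch $r$ is calm for $i$ and $t$ lies in
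its second half.
\item[(c)] With probability at least $1-pe^{-n}$, each observed node has at most
$Cne^{-m^2/2}$ epochs that are not calm.
\end{enumerate}
\end{Lemma}

\begin{proof}
Part (a) follows from the exponential formula for Poisson processes and
$e^x-1\le xe^x$. It gives the first claim in (b). For the second, the points
before the epoch contribute at most $1$ to $Z_i(t)$, and the later points are
independent of the conditioning. For (c), the sum $\sum_{r=1}^{n}Z_i((r-1)m^2)$
has the form in (a) with $w=2L$ and $F=Ln$. By Markov's inequality with
$\theta=1$, it exceeds $Cn$ with probability at most $e^{-n}$.
\end{proof}

The main lemma concerns two general bursts. Fix observed nodes $i,j,l$, not
necessarily distinct, a width $h\le1/4$, lags $0\le\sigma\le\tau-h$, a time
$s\ge\tau+h$, and integers $a,b\ge0$ with $(a+b)h\le1$. Define
\begin{gather*}
I_1=(s-\tau-h,s-\tau],\qquad I_2=(s-\sigma-h,s-\sigma],\qquad I_3=(s,s+h],\\
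B=\{N_j(I_1)=a,\ N_l(I_2)=b\},\qquad R=\{N_i(I_3)\ge1\},\\
x=a\omega_{ij}(\tau)+b\omega_{il}(\sigma),\qquad g(v)=1-e^{-h\phi_i(v)},
\qquad \rho=\lmax/\lmin .
\end{gather*}
Call the points of $\Pi_j$ over $I_1$, of $\Pi_l$ over $I_2$ and of $\Pi_i$ over
$I_3$ \textit{reserved}. Let $\mathcal E$ be generated by
$\mathcal F_{s-\tau-h}$ and all points that are not reserved. The three groups of
reserved points are independent of each other and of $\mathcal E$. Let
$Z_k^\circ$ be $Z_k$ computed without them, and define the
$\mathcal E$-measurable variable
\[
Y=3L+2\{Z_j^\circ(s-\tau)+Z_l^\circ(s-\sigma)+Z_i^\circ(s+h)\}.
\]

\begin{Lemma}\label{lem:burst}
Suppose Assumptions~\ref{as:rate} and~\ref{as:flow} hold.
\begin{enumerate}
\item[(a)] $g(x-Y)\,\Pp(B\mid\mathcal E)\le\Pp(B\cap R\mid\mathcal E)
\le g(x+Y)\,\Pp(B\mid\mathcal E)$.
\item[(b)] There is a deterministic $Q\ge(\lmin h^2)^{a+b}$, not depending on
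$s$, such that
\[
e^{-\lmax}Q\rho^{-D}\le\Pp(B\mid\mathcal E)\le Q\rho^{D}
\]
with $D=a+b$. Under Assumption~\ref{as:refr}, this also holds with $D=2Y+2$.
\item[(c)] Suppose Assumption~\ref{as:refr} holds and $I_1,I_2,I_3$ lie in the
second half of an epoch $r$ that is calm for $i,j,l$. Then
$cQ\le\Pp_r(B)\le CQ$ and $\E_r(e^{2LY}\mid B)\le C$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We first note three bounds that hold on every path. In the first two, $\nu$ is
the number of spikes that the node has emitted in its window before $t$.
\begin{align*}
|V_j(t)-\nu\omega_{jj}(0)|&\le Y
&&\text{for $t\in I_1$, if $\nu\le a$;}\\
|V_l(t)-a\omega_{lj}(\tau-\sigma)-\nu\omega_{ll}(0)|&\le Y
&&\text{for $t\in I_2$, if $N_j(I_1)=a$ and $\nu\le b$;}\\
|V_i(t)-x|&\le Y
&&\text{for $t\in I_3$, if $B$ holds and $N_i(s,t)=0$.}
\end{align*}
Indeed, the baseline contributes at most $L$. Replacing the lags of the burst
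spikes by their nominal values costs at most $2hL(a+b)\le2L$. Every other spike is
an unreserved point. Together these contribute at most $e^h\le2$ times the
corresponding $Z^\circ$ term.

(a) On $B$, the event $R$ occurs if $\Pi_i$ has a point over $I_3$ with mark at
most $\phi_i(x-Y)$. It occurs only if there is one with mark at most
$\phi_i(x+Y)$. These points are independent of $\mathcal E\vee\mathcal F_s$, and
$B\in\mathcal F_s$.

(b) Define the nondecreasing function
\[
Q(y)=\frac{h^{a+b}}{a!\,b!}\prod_{\nu=0}^{a-1}\phi_j\{\nu\omega_{jj}(0)+y\}
\prod_{\nu=0}^{b-1}\phi_l\{a\omega_{lj}(\tau-\sigma)+\nu\omega_{ll}(0)+y\}.
\]
If $B$ occurs, there are $a$ time-ordered reserved points over $I_1$, and $b$
over $I_2$, whose marks are at most the successive link factors of $Q(Y)$. Given
$\mathcal E$, the expected number of such configurations is $Q(Y)$. Conversely,
$B$ occurs if there are exactly $a$ and $b$ reserved points over these windows,
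with marks at most the successive link factors of $Q(-Y)$. Hence
\[
e^{-2h\lmax}Q(-Y)\le\Pp(B\mid\mathcal E)\le Q(Y).
\]
Put $Q=Q(0)$. The lower bound on $Q$ follows from $a!\,b!\le h^{-(a+b)}$. Each
link factor varies by a ratio of at most $\rho$, which gives $D=a+b$. Under
Assumption~\ref{as:refr} the products telescope: with
$y'=y+a\omega_{lj}(\tau-\sigma)$,
\[
\frac{Q(y+1)}{Q(y)}=\frac{\phi_j(y+1)}{\phi_j(y+1-a)}\cdot
\frac{\phi_l(y'+1)}{\phi_l(y'+1-b)}\le\rho^2 .
\]
Applying this $\lceil Y\rceil$ times gives $D=2Y+2$.

(c) By Lemma~\ref{lem:shot}(b) and H\"older's inequality,
$\E_re^{\theta Y}\le C_\theta$ for every $\theta$. Part (b) then gives
$\Pp_r(B)\le\E_r(e^{2LY}\one_B)\le Q\,\E_r(e^{2LY}\rho^{2Y+2})\le CQ$. By Jensen's
inequality it also gives $\Pp_r(B)\ge e^{-\lmax}Q\rho^{-2\E_rY-2}\ge cQ$.
\end{proof}

\begin{Lemma}\label{lem:comp}
Suppose Assumptions~\ref{as:rate} and~\ref{as:reg} hold. There is a constant $C_0$
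such that, for every random variable $U\ge0$ with $\E e^{LU}<\infty$ and every
$x\in\mathbb R$,
\[
g(x-K)\le\E g(x-U)\le\E g(x+U)\le g(x+K),\qquad K=L^{-1}\log\E e^{LU}+C_0 .
\]
\end{Lemma}

\begin{proof}
Since $g'=h\phi_i'e^{-h\phi_i}$, we have $g'(u)\le e^{\lmax+L|u-v|}g'(v)$ for all
$u,v$. Considering the cases $U>K$, $K-1<U\le K$ and $U\le K-1$ gives
\[
g(x+U)-g(x+K)\le g'(x+K)\big\{e^{\lmax+L(U-K)}-e^{-\lmax-L}\one(U\le K-1)\big\}.
\]
Now $\E e^{L(U-K)}=e^{-LC_0}$ and $\Pp(U>K-1)\le e^{L-LC_0}$. The right side
therefore has negative mean if $C_0$ is large. The lower bound is symmetric.
\end{proof}

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:id}:}
Fix $j,l\le p$, lags $\tau>\sigma\ge0$ and any $s\ge\tau+1$. For
$\alpha\in[0,1/2]^2$ and large $m$, take $h=1/m$, $a=\lfloor\alpha_1m\rfloor$ and
$b=\lfloor\alpha_2m\rfloor$. The number $\pi_m(\alpha)=\Pp(R\mid B)$ is
determined by the observed law.

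By Lemma~\ref{lem:burst}(b) with $D=a+b\le m$ and Lemma~\ref{lem:shot}(b), we
have $\E(e^{\theta Y}\mid B)\le C_\theta\rho^{2m}$. For $\theta\ge L$, Jensen's
inequality gives
\[
L^{-1}\log\E(e^{LY}\mid B)\le\theta^{-1}(\log C_\theta+2m\log\rho).
\]
As $\theta$ is arbitrary, the left side is $o(m)$. Lemma~\ref{lem:burst}(a) and
Lemma~\ref{lem:comp}, applied to the law of $Y$ given $B$, now yield
\begin{equation}\label{eq:limit}
\frac1m\,g^{-1}\{\pi_m(\alpha)\}\longrightarrow
\ell(\alpha):=\alpha_1\omega_{ij}(\tau)+\alpha_2\omega_{il}(\sigma).
\end{equation}
Here $g$ depends only on $m$ and $\phi_i$, so (a) follows.

For (b), let $\widetilde\ell$ be the linear form of the second network. If
$\ell(\alpha)>\ell(\alpha')$, then $\pi_m(\alpha)>\pi_m(\alpha')$ for large $m$,
by \eqref{eq:limit}. The same limit in the second network gives
$\widetilde\ell(\alpha)\ge\widetilde\ell(\alpha')$. The differences
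$\alpha-\alpha'$ fill a neighborhood of zero, so $\widetilde\ell\ge0$ on
$\{\ell>0\}$. If $\ell\neq0$, this forces $\widetilde\ell=c\ell$ for some
$c\ge0$.

Choose $(j_0,t_0)$ with $\omega_{ij_0}(t_0)\ne0$, and put
$c_i=\widetilde\omega_{ij_0}(t_0)/\omega_{ij_0}(t_0)$. Pair $(j_0,t_0)$ with any
$(j,t)$ such that $t\ne t_0$, taking the larger lag as $\tau$. This shows that
$c_i\ge0$ and $\widetilde\omega_{ij}(t)=c_i\omega_{ij}(t)$. Continuity covers
$t=t_0$. Finally, $c_i\neq0$ because the second row does not vanish.
\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:upper}:}
The events $B_r,R_r$ are those of Lemma~\ref{lem:burst} with $l=i$ and
$\sigma=0$, so that $x=a\omega_{ij}(\tau)-b$. We consider all $a\in\{0,m\}$ and
$b\ge0$ with $a+b\le4Lm$. For large $m$, the windows lie in the second half of
the epoch.

\textit{Step 1: concentration.} Let $Y^*\ge0$ satisfy
$\Pp(Y^*>y)=\min(1,Ce^{-2Ly})$, with $C$ from Lemma~\ref{lem:burst}(c). Put
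$G_\pm(x)=\E g(x\pm Y^*)$; these functions are increasing. In an epoch that is
calm for $i$ and $j$, the law of $Y$ given $B_r$ is stochastically dominated by
that of $Y^*$. Hence
\[
G_-(x)\le\Pp_r(R_r\mid B_r)\le G_+(x),\qquad \Pp_r(B_r)\ge m^{-Cm}.
\]
Let $\xi_r=\one_{B_r}\{\one_{R_r}-G_+(x)-m^{-m}\}\in[-2,1]$. In such an epoch,
$\E_r\xi_r\le-\epsilon$, where $\epsilon=m^{-(C+1)m}$. On the event of
Lemma~\ref{lem:shot}(c) and for large $m$, there are at most $n\epsilon/4$ other
epochs, so that $\sum_r\E_r\xi_r\le-n\epsilon/2$. By Azuma's inequality, the
probability that this event occurs and $\sum_r\xi_r\ge0$ is at most
$e^{-cn\epsilon^2}$.

If $\sum_r\xi_r<0$, then some $B_r$ occurs and $\hP(a,b)<G_+(x)+m^{-m}$. The lower
bound is obtained in the same way. Thus
\begin{equation}\label{eq:sandwich}
G_-(x)-m^{-m}<\hP(a,b)<G_+(x)+m^{-m}\qquad\text{for all }i,j,\tau,a,b,
\end{equation}
except with probability $pe^{-n}+Cp^2m^3e^{-cn\epsilon^2}$. This is at most
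$p^{-m}$ when $T\ge m^{C_1m}\log p$ and $C_1$ is large. Assume
\eqref{eq:sandwich} from now on.

\textit{Step 2: signs.} We claim that for each $u\ge0$ there are $K(u),c(u)>0$
such that
\begin{equation}\label{eq:sep}
G_-(x)-G_+(x')\ge c(u)h\qquad\text{if }x-x'\ge K(u)\text{ and }|x|\wedge|x'|\le u .
\end{equation}
Let $y_0$ be the median of $Y^*$, and suppose $x-x'\ge K\ge2y_0+1$. If
$Y^*\le y_0$, then $[x'+Y^*,x-Y^*]$ contains a unit interval on which
$|v|\le u+y_0+1$. The difference $g(x-Y^*)-g(x'+Y^*)$ is always at least
$-h\lmax$, and is nonnegative unless $2Y^*>K$. Therefore
\[
G_-(x)-G_+(x')\ge\tfrac12he^{-\lmax}\gamma(u+y_0+1)-h\lmax\Pp(2Y^*>K),
\]
and a large $K$ gives \eqref{eq:sep}.

Fix an integer $k_0\ge K(1)+1$. Take $m$ so large that $m\ge k_0$ and
$2m^{-m}<h\min\{c(1),c(k_0)\}$. Write $z=m\omega_{ij}(\tau)$. By
\eqref{eq:sandwich}, \eqref{eq:sep} and the monotonicity of $G_\pm$,
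\begin{align*}
z\le1&\ \Rightarrow\ \hP(m,k_0)<\hP(0,0),&
z\ge k_0+K(k_0)&\ \Rightarrow\ \hP(m,k_0)>\hP(0,0),\\
z\ge-1&\ \Rightarrow\ \hP(m,0)>\hP(0,k_0),&
z\le-k_0-K(k_0)&\ \Rightarrow\ \hP(m,0)<\hP(0,k_0).
\end{align*}
This proves (a).

\textit{Step 3: values.} Under Assumption~\ref{as:reg}, Lemma~\ref{lem:comp}
gives $g(x-K)\le G_-(x)\le G_+(x)\le g(x+K)$ for a constant $K$. Also
$\phi_i'(v)\ge\gamma(0)e^{-L|v|}$ and $|x|\le5Lm$. So $g'\ge e^{-Cm}\ge m^{-m}$
within distance $K'=K+1$ of $x$, and \eqref{eq:sandwich} implies
\[
g(x-K')\le\hP(a,b)\le g(x+K').
\]
The dose of $(m,2Lm)$ is $-b^*$, where
$b^*=2Lm-m\omega_{ij}(\tau)\in[Lm,3Lm]$. The inequality
$\hP(0,b)\le\hP(m,2Lm)$ thus holds if $b\ge b^*+2K'$, and fails if
$b<b^*-2K'$. For large $m$ it follows that $|\widehat b-b^*|\le2K'+1$, so the
value in \eqref{eq:titr} is within $(2K'+1)/m$ of $\omega_{ij}(\tau)$. Between
grid points, $\omega_{ij}$ changes by at most $Lh\le1/m$. From the last grid point
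on, $|\omega_{ij}|\le2L/m$. This proves (b).
\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:lower}:}
We use the networks of Appendix~\ref{sec:mask}, for which (a) and (b) are
immediate. Nodes $2,\dots,p$ are independent and have the same law in all these
networks. Condition on them, and put
\[
X(s)=\int_{(0,s)}\kappa(s-u)\,dN_j(u),\qquad u_k(s)=[-Ac_k\beta_*X(s)]_H .
\]
For $\alpha\in[0,1]$, let the hidden nodes be independent Poisson processes with
rates $\bar\lambda+\alpha u_k$, and let node $1$ receive from $j$ the input
$\alpha\beta_*\int_0^t\kappa(t-s)X(s)\,ds$. The case $\alpha=0$ is $M_0$, and
$\alpha=1$ is $M_j$. No other node depends on node $1$. Up to a constant factor,
the conditional density of $N_1$ at a finite set $y\subset(0,T]$ is therefore
\[
p_\alpha(y)=\E_\alpha\mathcal L(V),\qquad
\mathcal L(V)=\prod_{t\in y}\phi\{V(t)\}\,\exp\Big[-\int_0^T\phi\{V(t)\}\,dt\Big].
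\]
Here $V$ is the potential of node $1$ when its own spikes are $y$, and
$\E_\alpha$ averages over the hidden nodes.

Let $F_s(z)=\mathcal L\{V+z\kappa(\cdot-s)\}$. An extra spike of the $k$th hidden
node at $s$ changes $F_s(0)$ into $F_s(\delta_k)$. We use the perturbation formula
for Poisson processes \citep[Chapter~19]{Last2017}: if $N$ has rate
$\bar\lambda+\alpha u$ on $(0,T]$, and $f$ and $u$ are bounded, then
\[
\partial_\alpha\E_\alpha f(N)=\int_0^Tu(s)\,\E_\alpha\{f(N\cup\{s\})-f(N)\}\,ds .
\]
Differentiating also the direct input, we get
\begin{equation}\label{eq:deriv}
\partial_\alpha p_\alpha(y)=\int_0^T\E_\alpha\Big[\sum_ku_k(s)\{F_s(\delta_k)-F_s(0)\}
+\beta_*X(s)F_s'(0)\Big]ds .
\end{equation}

The logistic link is analytic, with bounded derivative, on
$|\operatorname{Im}v|\le2$. So
$|\phi(v+z\kappa)-\phi(v)|\le C\kappa$ for real $v$, $\kappa\in[0,1]$ and complex
$|z|\le1$. Since $\phi\ge\lmin$ on the real line,
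\[
\sup_{|z|\le1}|F_s(z)|\le F_s(0)\,\Gamma_s(y),\qquad
\Gamma_s(y)=\exp\Big\{C+C\sum_{t\in y}\kappa(t-s)\Big\}.
\]
By Cauchy's estimate, every Taylor coefficient of $F_s$ at zero is at most
$F_s(0)\Gamma_s(y)$ in absolute value.

Suppose first that $A\beta_*X(s)\le H$. Then no $u_k(s)$ is clipped, and by
\eqref{eq:riesz} the Taylor polynomial of degree $d$ contributes nothing to the
bracket in \eqref{eq:deriv}. As $|\delta_k|\le1/d\le1/2$ and
$\sum_k|\delta_k|\le1$, the remainder contributes at most
$2Hd^{-d}F_s(0)\Gamma_s(y)$ in absolute value. If instead $A\beta_*X(s)>H$, the
bracket is at most $\{2H+\beta_*X(s)\}F_s(0)\Gamma_s(y)$ in absolute value. Now
$\E_\alpha F_s(0)=p_\alpha(y)$, and $\Gamma_s(y)$ and $X(s)$ do not depend on the
hidden spikes. Dividing \eqref{eq:deriv} by $p_\alpha(y)$ and integrating over
$\alpha$ gives
\[
\Big|\log\frac{p_1(y)}{p_0(y)}\Big|\le\int_0^T\Gamma_s(y)\zeta(s)\,ds,
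\]
where
\begin{equation}\label{eq:zeta}
\zeta(s)=2Hd^{-d}+\{2H+\beta_*X(s)\}\one\{A\beta_*X(s)>H\}.
\end{equation}

We have $\Gamma_s(N_1)\le\Gamma_s(\bar\Pi_1)$. The latter is independent of
$N_j$, and has mean at most $C$ by Lemma~\ref{lem:shot}(a). Hence
$\KL(P_j,P_0)\le C\int_0^T\E\zeta(s)\,ds$. The same lemma gives
$\E e^{\theta X(s)}\le\exp(\lmax\theta e^\theta)$. Take $x=H/(A\beta_*)$ and
$\theta=\frac12\log x$. For small $\beta$, we obtain $\Pp\{X(s)>x\}\le x^{-x/4}$.
The Cauchy--Schwarz inequality then gives
$\E\zeta(s)\le C(d^{-d}+\beta^{c/\beta})$, which proves \eqref{eq:kl}.
\hfill$\square$

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:main}:}
For the upper bound on $T^*$, take $m=\lceil(C_2+3L)/\beta\rceil$. Every edge then
has a lag in $\mathcal T$ at which $|\omega_{ij}|\ge C_2/m$, so
Theorem~\ref{thm:upper}(a) gives $\widehat S=S$. For the risk, take the largest
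$m$ with $m^{C_1m}\le T_p$. It is of order $\log T_p/\log\log T_p$. The error of
\eqref{eq:titr} never exceeds $3L$, so the risk is at most
$C_2/m+3Lp^{-m}\le C/m$.

For the lower bounds, suppose that $E_0,E_2,\dots,E_p$ are disjoint events, each
with probability at least $3/4$ under the law with the same index. Some $j\ge2$
then has $P_0(E_j)\le1/\{4(p-1)\}$. By the data processing inequality,
\begin{equation}\label{eq:fano}
\KL(P_j,P_0)\ge\tfrac34\log\{4(p-1)\}-\log2\ge\tfrac12\log p .
\end{equation}
With $d=\lceil1/\beta\rceil$, \eqref{eq:kl} forces $T_p\ge\beta^{-c/\beta}$, for
small $\beta$ and a smaller $c$. An estimator of $S$ with success probability
$3/4$ provides such events, which bounds $T^*$ from below. So does an estimator of
the transfer functions whose error is below $\beta/2$ with probability $3/4$. For
$\beta=c'\log\log T_p/\log T_p$ with $c'$ small, we have $T_p<\beta^{-c/\beta}$.
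No such estimator then exists, and the minimax risk is at least $\beta/8$.
\hfill$\square$

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:floor}:}
Give nodes $2,\dots,p$ such a link, and leave node $1$ unchanged. The potential of
node $j$ is $-X(t)$, so it can spike only when $X(t)<1$. Hence $X\le2$, and the
indicator in \eqref{eq:zeta} vanishes for small $\beta$. Thus
$\KL(P_j,P_0)\le CTd^{-d}$. For any $T$, a large $d$ contradicts \eqref{eq:fano}.
\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:jump}:}
Put $\ell=\log(1/\beta)$, $\vartheta=\beta/\ell$ and
$J=\lceil\ell^2/\beta\rceil$. In case (a), fix $\delta\in(0,1/4]$ with
$2w/(1-3\delta)<2w+\eta$, and let $m$ be the least integer with
$m\log m\ge w\ell/(1-3\delta)$. In case (b), take $\delta=1/4$ and
$m=\lceil8L\ell\rceil$. In both cases $m\to\infty$ as $\beta\to0$, and
$\ell=O(m\log m)$.

\textit{Step 1: large coefficients.} Apply \eqref{eq:sign} with burst size
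$m'=\lceil(C_2+1)m/A_0\rceil$, at its smallest lag $1/(4Lm')$. The constant $A_0$
is chosen so large that $(m')^{C_1m'}\le m^m$ for large $m$. At this lag,
$\omega_{ij}$ is within $1/(4m')$ of $\beta_{ij}$. Suppose $T\ge m^m\log p$. By
Theorem~\ref{thm:upper}(a), except with probability $p^{-m'}$, every nonzero
report equals $\operatorname{sign}(\beta_{ij})$, and every pair with
$|\beta_{ij}|\ge A_0/m$ gets a nonzero report. We keep the nonzero reports and use
the order test for the other pairs. It suffices to show that the order test is
correct for all pairs with $|\beta_{ij}|\le A_0/m$. Fix such a pair.

\textit{Step 2: the state after the burst.} Fix an epoch that is calm for $i$ and
$j$, and a bin $(t,t+\varepsilon]$ in it. Reserve the points of $\Pi_j$ over
$(s-h,t]$, let $\mathcal E$ be generated by $\mathcal F_{s-h}$ and the other
points, and put $Y=3L+2\{Z_i^\circ(t)+Z_j^\circ(t)\}$. The proof of
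Lemma~\ref{lem:burst}(b,c) applies to this single burst. For the lower bound, we
ask in addition that $\Pi_j$ have no point over $(s,t]$. With a deterministic
$Q\ge(\lmin/m^2)^m$ that is the same for all bins and epochs, we get
\begin{equation}\label{eq:single}
cQ\le\Pp_r(B^t)\le CQ,\qquad \E_r(Y\mid B^t)\le C,\qquad
\Pp(B^t\mid\mathcal E)\le Q\rho^m .
\end{equation}
Let $v_i=V_i(t+)$ and $v_j=V_j(t+)$. On $B^t$,
\[
|v_i|\le A_0+Y,\qquad v_j\le-m+3L+U,
\]
where $U$ is the sum of $\max\{\omega_{jk}(t-u),0\}$ over all $k$ and all
unreserved points $u\le t$ of $\bar\Pi_k$. The points before the epoch contribute
at most $1$ to $U$. For the others, apply Lemma~\ref{lem:shot}(a) with $F=L$ and
$\theta=(1-\delta)(\log m)/w$, so that $\theta e^{\theta w}=o(m)$. With
\eqref{eq:single} and Markov's inequality, this gives, for large $m$,
\[
\Pp_r\{U>(1-\delta)m-4L\mid B^t\}\le C^m\,m^{-(1-\delta)^2m/w}
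\le m^{-(1-2\delta)m/w}.
\]
Outside this event, both $v_j$ and $v_j+\beta_{ji}$ are at most $-\delta m$. By
the choice of $m$, in both cases and for small $\beta$,
\begin{equation}\label{eq:clamp}
\E_r\big\{|\phi_j(v_j+\beta_{ji})-\phi_j(v_j)|\ \big|\ B^t\big\}
\le\psi(\delta m)+\lmax m^{-(1-2\delta)m/w}\le\beta/\ell^2 .
\end{equation}

\textit{Step 3: one bin.} Work on $B^t$, and condition on $\mathcal F_t$ and on
the points of $\Pi_k$, $k\ne i,j$, over the bin. Until the first spike of the pair
$i,j$, their potentials are within
\[
D=\varepsilon(Y+Lm+2L)+\sum_{k\ne i,j}(\Omega_{ik}+\Omega_{jk})\,
\bar\Pi_k(t,t+\varepsilon]
\]
of $v_i$ and $v_j$. If the first spike belongs to $j$, then $V_i$ is within $D$ of
$v_i+\beta_{ij}$ until the second spike. Counting marks as in
Lemma~\ref{lem:burst}(b), the conditional probability of $X_t=1$ lies between
\[
e^{-2\varepsilon\lmax}\tfrac{\varepsilon^2}2\phi_j(v_j-D)\phi_i(v_i+\beta_{ij}-D)
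\quad\text{and}\quad
\tfrac{\varepsilon^2}2\phi_j(v_j+D)\phi_i(v_i+\beta_{ij}+D).
\]
The same holds for $X_t=-1$, with $i$ and $j$ exchanged. In particular,
$\Pp(X_t\ne0\mid\mathcal F_t)\le\lmax^2\varepsilon^2$. The links are bounded and
Lipschitz, and $\E(D\mid\mathcal F_t)\le C\varepsilon(m+Y)$. Therefore
\begin{align*}
\frac2{\varepsilon^2}\E(X_t\mid\mathcal F_t)
={}&\phi_j(v_j)\{\phi_i(v_i+\beta_{ij})-\phi_i(v_i)\}\\
&-\phi_i(v_i)\{\phi_j(v_j+\beta_{ji})-\phi_j(v_j)\}+O\{\varepsilon(m+Y)\}.
\end{align*}
Now take the mean under $\Pp_r(\cdot\mid B^t)$. The last two terms contribute
$O(\beta/\ell^2)$, by \eqref{eq:single}, \eqref{eq:clamp} and
$\varepsilon m=1/J$. The first term has the sign of $\beta_{ij}$, and its absolute
value is at least $\lmin|\beta_{ij}|\gamma(2A_0+Y)$. By \eqref{eq:single} and
Markov's inequality, the mean of this lower bound is at least $c|\beta_{ij}|$.

\textit{Step 4: concentration.} Put $\Gamma=\varepsilon hQ=J\varepsilon^2Q$ and
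$\xi_r=O_r-\vartheta\varepsilon hW_r\in[-2,2]$. Sum Step~3 over the bins, and use
$\beta/\ell^2=o(\vartheta)$ and $\vartheta=o(\beta)$. In calm epochs we obtain
\[
\E_r\xi_r\le-c\vartheta\Gamma\ \text{ if }\beta_{ij}\le0,\qquad
\E_r\xi_r\ge c\vartheta\Gamma\ \text{ if }\beta_{ij}\ge\beta,\qquad
\E_r\xi_r^2\le C\Gamma .
\]
Suppose $\beta_{ij}\le0$, and let $u$ be a small constant multiple of
$\vartheta$. The inequality $e^x\le1+x+x^2$, valid for $|x|\le1$, gives
$\E_re^{u\xi_r}\le e^{-c\vartheta^2\Gamma}$ in calm epochs. In the other epochs,
$e^{u\xi_r}\le e$. If $n'$ denotes the number of those epochs, then
\[
\E\exp\Big\{u\sum_r\xi_r+c\vartheta^2\Gamma(n-n')-n'\Big\}\le1 .
\]
We have $\vartheta^2\Gamma\ge m^{-Cm}$, so $n'=o(n\vartheta^2\Gamma)$ on the event
of Lemma~\ref{lem:shot}(c). The probability that this event occurs and
$\sum_r\xi_r\ge0$ is thus at most $e^{-cn\vartheta^2\Gamma}$. If
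$\beta_{ij}\ge\beta$, the same bound holds for $\sum_r\xi_r\le0$. Replacing $O_r$
by $-O_r$ treats negative reports.

The total probability of error is therefore at most
$p^{-m'}+pe^{-n}+2p^2e^{-cn\vartheta^2\Gamma}$, with the smallest $\Gamma$ over
all pairs. Since $\Gamma\ge(\lmin/m^2)^m/(Jm^2)$ and
$n=\lfloor T/m^2\rfloor$, it is at most $p^{-2}$ when
\[
T\ge\beta^{-3}\ell^4\,C^m m^{2m}\log p .
\]
This also covers the requirement of Step~1. In case (a),
$\ell^4C^mm^{2m}=\beta^{-2w/(1-3\delta)-o(1)}$. In case (b), this quantity is at
most $\beta^{-C\log\ell}$. Both upper bounds follow.

\textit{Step 5: the lower bound.} Take $q=0$, an empty past, zero baselines, any
admissible link and $\omega_{ii}=-\kappa$. Let $P_0$ have no edges, and let $P_j$
have the single edge $\omega_{1j}(t)=\max(\beta-t,0)$. Write $\lambda_1^{(j)}$ and
$\lambda_1^{(0)}$ for the two intensities of node $1$, evaluated on the same
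history. The likelihood formula for point processes and $\log x\le x-1$ give
\begin{align*}
\KL(P_j,P_0)&\le\frac1{\lmin}\,\E\int_0^T
\{\lambda_1^{(j)}(t)-\lambda_1^{(0)}(t)\}^2dt\\
&\le CT\,\E\Big\{\int_{(-\infty,0)}\omega_{1j}(-u)\,\bar\Pi_j(du)\Big\}^2
\le CT\beta^3 .
\end{align*}
Inequality \eqref{eq:fano} then yields $T\ge c\beta^{-3}\log p$.
\hfill$\square$

\end{document}
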